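# Forecast Skill and Mechanism Identification in Dynamic Networks: Telling Communities from Latent Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Successful edge forecasts are often read as evidence about the mechanism behind a network. We determine how accurate a forecast must be before $K$ communities can be told apart from a continuous latent geometry. The model is a sparse dot-product network on $n$ nodes. Its bounded, isotropic positions are redrawn in each epoch, and its signal-to-noise ratio per epoch is $\lambda$. An agent forecasts each coordinate by a sign, with squared correlation $s$.

The agent's predictive signal is detectable once $ns^2\to\infty$. For $\lambda$ below an explicit constant, one epoch identifies the mechanism if $ns^k\to\infty$ and is useless if $ns^k\to0$. Here $k\ge3$ is the lowest degree at which every $K$-point cubature rule for the geometry fails.

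When positions are one-dimensional and their law may drift, we find the exact order of the minimax delay. For $\lambda<1$, $s=n^{-\gamma}$ with $1/(2K)<\gamma\le1/2$, and a small enough fixed separation, it is $\prod_{j=1}^K\max\{1,1/(ns^{2j})\}$ epochs. Weaker forecasts leave it at $n^{K(K-1)/2}$. For $\lambda>1$, one epoch suffices without any forecast.

**Keywords:** dynamic networks; predictive synthesis; minimax lower bounds; information percolation; cubature.

## 1 Introduction

Two standard explanations of why nodes link are membership in a few communities (Holland et al., 1983) and position in a continuous latent space (Hoff et al., 2002). A block model is a latent space model whose positions take finitely many values. Choosing between the two is therefore a question about the law of the positions.

Papamichalis, Ruane and Papamichalis (2026), henceforth PRP, approach this choice through forecasting. Each mechanism supplies an array of edge forecasts, and a filter estimates time-varying weights on the arrays. At density $\rho_n$, one snapshot separates two given arrays with log-odds gap $\kappa$ when $n^2\rho_n\kappa^2\to\infty$ (their Theorem 2). Localizing a switch between given arrays at error level $\alpha$ takes at least order $\log(1/\alpha)/(n^2\rho_n\kappa^2)$ snapshots (their Theorem 3b). PRP caution that a weight measures predictive content and need not name the generating mechanism.

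The distance between these two notions raises three questions. How good must a forecast be before any method can name the mechanism? How long does identification take with a worse forecast? And when can the forecast be dispensed with? Bounds for given arrays do not address these questions, because the arrays already contain the latent positions.

The answers come from one scale. Suppose the network is too weak to reveal the positions unaided, and the forecast has squared correlation $s$ with them. Then each neighbor of a node carries a little information about that node's position, and seeing the $j$th moment of the positions requires $j$ such neighbors at once. The network contains about $ns^j$ of these configurations. Forecasting uses only the second moment, whereas discreteness appears in higher ones.

The single-graph threshold behind this regime is due to Kesten and Stigum. Below it, a symmetric two-block model is contiguous to an Erdős–Rényi graph (Mossel et al., 2015; Banerjee, 2018). Above it, long self-avoiding paths expose the structure (Massoulié, 2014; Hopkins and Steurer, 2017). Kanade et al. (2016) study label recovery when a vanishing fraction of labels is revealed.

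The closest work compares structured network models or pools several graphs. Rush et al. (2022) and Skeja et al. (2026) bound the power of low-degree tests for counting communities in one graph. Dan (2026) studies how many graphs with redrawn labels are needed to detect a planted partition. Dharmawan and Chin (2026) use matched latent moments to show that bounded-order motifs can fail to identify a model. Papamichalis and Ruane (2026) estimate mechanism weights from kernels fitted to one graph. Our lower bounds hold for all tests of communities against geometry, and they give the delay as a function of forecast skill. We know of no earlier result of this kind.

Several tools are borrowed. Moment matching and Hankel determinants are classical for finite mixtures (Lindsay, 1989; Dacunha-Castelle and Gassiat, 1997; Heinrich and Kahn, 2018), where the first unmatched moment likewise sets the rate. The comparison with an erasure experiment is the information-percolation method of Polyanskiy and Wu (2020); see also Abbe and Boix-Adserà (2020). Our algebraic lemma is a version, for centered laws, of the known description of initial ideals of Hankel minors (Conca, 1998). Our tests build on the subgraph moments of Bickel et al. (2011) and on the characterization of block models by subgraph densities (Lovász and Sós, 2008).

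We prove three results for the dot-product model of Section 2, in which $b$ bounds the positions and $\lambda$ is the signal-to-noise ratio of an epoch.

1. In any fixed dimension and for $\lambda b^4<1$, the skill needed to identify a given geometry from one epoch is $n^{-1/k}$, where $k$ is a cubature degree. A forecast is already predictive at the much smaller skill $n^{-1/2}$.
2. In dimension one, for $\lambda<1$ and small enough fixed separation, we find the minimax delay up to constants when the law of the positions drifts. Its exponent in $n$ is piecewise linear in $\gamma$, where $s=n^{-\gamma}$, and rises to $K(K-1)/2$.
3. For $\lambda>1$ and any fixed separation, one epoch suffices without a forecast.

In all these regimes PRP's information measure is of order $n$ per epoch. Their guarantees therefore cannot be extended from arrays to mechanisms, and the first two results give the exact order of the loss.

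## 2 Dynamic networks and forecast agents

Fix a dimension $d\ge1$, a number of blocks $K\ge2$, and a radius $b$. Let $\mathcal P$ be the set of laws on $\{x\in\mathbb R^d:|x|\le b\}$ with mean zero and covariance $I_d$.

Time is divided into independent *epochs* of $L$ snapshots. An epoch with law $\mu\in\mathcal P$ draws positions $x_1,\dots,x_n$ independently from $\mu$. Given the positions, we observe the independent variables

$$
A_{t,ij}\sim\mathrm{Bernoulli}\{\rho_n(1+\kappa_n x_i^\top x_j)\},\qquad t\le L,\ i<j, \tag{1}
$$

$$
z_{ir}\in\{-1,1\},\qquad \mathbb E[z_{ir}\mid x]=\sqrt s\,x_{ir},\qquad i\le n,\ r\le d. \tag{2}
$$

The array $z$ is the agent's forecast, available before the epoch begins. Its *skill* $s$ is the squared correlation between $z_{ir}$ and $x_{ir}$. The quantities $\rho_n,\kappa_n,L,s$ are known and may depend on $n$.

There are two mechanisms.

- **Community.** The law belongs to $\mathcal C_K$, the members of $\mathcal P$ supported on at most $K$ points. Then (1) is a stochastic block model. We assume that $\mathcal C_K$ is nonempty.
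- **Geometry.** The law is a member of $\mathcal P$ without atoms. It belongs to $\mathcal G_\Delta$ if $\mathbb E\min_{a\le K}|x-c_a|^2\ge\Delta^2$ for all $c_1,\dots,c_K\in\mathbb R^d$. By compactness, every geometry belongs to $\mathcal G_\Delta$ for some $\Delta>0$.

Deciding between them amounts to asking whether geometry carries structure beyond $K$ communities. For $0<\alpha\le1/4$ we define two delays. Each is the least number of epochs from which some test has both error probabilities at most $\alpha$.

- For $h^{\rm fix}_\alpha(\mu)$, either all epochs have law $\mu$, or all share one unknown law in $\mathcal C_K$.
- For $h^{\rm drift}_\alpha(\Delta)$, the laws form either an arbitrary sequence in $\mathcal G_\Delta$ or an arbitrary sequence in $\mathcal C_K$.

As in PRP's lower bound, the test may be told when the mechanism became active.

## 3 Moment and block-contrast statistics

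Let $\bar A_{ij}$ be the average of $A_{t,ij}$ over one epoch, and put $Y_{ij}=(\bar A_{ij}-\rho_n)/(\rho_n\kappa_n)$. Then $\mathbb E[Y_{ij}\mid x]=x_i^\top x_j$. We write "avg" for the average over all assignments of distinct nodes to the node indices of an expression.

**Moments.** Since $\mathbb E[Y_{ij}z_{jr}\mid x_i]=\sqrt s\,x_{ir}$, the statistic

$$
\widehat m(r_1,\dots,r_q)=s^{-q/2}\operatorname{avg}\prod_{u=1}^qY_{ij_u}z_{j_ur_u} \tag{3}
$$

is unbiased for the mean of the product of coordinates $r_1,\dots,r_q$ of a position.

**Block contrasts.** Let $R=\binom{K+1}2$ and

$$
V(\mu)=\mathbb E\prod_{0\le a<a'\le K}|x_a-x_{a'}|^2,
$$

with $x_0,\dots,x_K$ independent draws from $\mu$. This vanishes on $\mathcal C_K$, because two of the draws coincide. For $\mu\in\mathcal G_\Delta$ and $j\le K$, Jensen's inequality gives $\mathbb E[\prod_{a<j}|x_j-x_a|^2\mid x_0,\dots,x_{j-1}]\ge\Delta^{2j}$. Hence

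$$
V=0\ \text{ on }\mathcal C_K,\qquad V\ge\Delta^{2R}\ \text{ on }\mathcal G_\Delta. \tag{4}
$$

We use two unbiased estimators of $V$. Both have $K+1$ *roots* $i_0,\dots,i_K$, and each pair $a<a'$ has its own auxiliary nodes $j_1,j_2,\dots$. For $d=1$, the forecast gives

$$
\widehat V^{\rm star}=s^{-R}\operatorname{avg}\prod_{a<a'}\ \prod_{u=1}^2(Y_{i_aj_u}-Y_{i_{a'}j_u})z_{j_u}. \tag{5}
$$

For any $d$ and any $\ell\ge3$, the network alone gives

$$
\widehat V^{\rm path}_\ell=\operatorname{avg}\prod_{a<a'}(Y_{i_aj_1}-Y_{i_{a'}j_1})\,Y_{j_1j_2}\cdots Y_{j_{\ell-2}j_{\ell-1}}\,(Y_{j_{\ell-1}i_a}-Y_{j_{\ell-1}i_{a'}}). \tag{6}
$$

In both cases, integrating out the auxiliary nodes of a pair leaves $|x_{i_a}-x_{i_{a'}}|^2$, because the covariance is $I_d$.

## 4 Theory

The following assumption is in force throughout.

**Assumption 1 (Sparsity and signal).** As $n\to\infty$, we have $\rho_n\to0$, $n\rho_n\ge c\log n$, $s\to0$, and $Ln\rho_n\kappa_n^2\to\lambda\in(0,\infty)$.

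The first two conditions are PRP's sparsity regime. They force $\kappa_n\to0$. The value $\lambda=1$ is the Kesten–Stigum threshold of one epoch. Bounds hold for all large $n$, with constants that do not depend on $n$ or $\alpha$.

### 4.1 Forecasting does not see the mechanism

**Proposition 1 (Common forecasts).** *For every $\mu\in\mathcal P$, the statistic $d^{-1}\operatorname{avg}Y_{ij}z_i^\top z_j$ has mean $s$ and variance $O(1/n)$. If $d=1$, then for every $\mu\in\mathcal P$,*

$$
\mathbb P(A_{t,ij}=1\mid z,\ \text{earlier epochs})=\rho_n(1+\kappa_n s\,z_iz_j). \tag{7}
$$

Thus the agent's signal is estimated with vanishing relative error once $ns^2\to\infty$. When $d=L=1$, (7) is the exact one-step edge forecast under both mechanisms. It is calibrated, and its logit is affine in $z_iz_j$, so it has the form of PRP's synthesis with weight about $\kappa_ns$. The log-odds projection of (7) onto any pool of agents built from $z$ and the past is the same under either mechanism.

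### 4.2 The skill threshold is a cubature degree

For a geometry $\mu$, define its *cubature degree* $k$ as the least integer such that no law in $\mathcal C_K$ shares all moments of $\mu$ of order at most $k$. The first two moments always agree, so $k\ge3$. A law with atoms $c_a$ gives mean zero to $\prod_a|x-c_a|^2$ while $\mu$ does not, so $k\le2K$.

The lower bounds rest on one lemma. Write $m_j(\mu)=\mathbb E x^{\otimes j}$. A *degree list* is a finite list of integers, each at least 2. One list *dominates* $\mathbf k=(k_1,\dots,k_p)$ if it has $p$ entries, in distinct places, that are at least $k_1,\dots,k_p$ respectively. Write $\operatorname{aff}(Q_0,Q_1)=\sum\sqrt{Q_0Q_1}$ for the Hellinger affinity.

**Lemma 1 (Information in one epoch).** *Let $\lambda b^4<1$ and $s\ge n^{-1/2}$. Let $\Pi_0,\Pi_1$ be fixed, finitely supported priors on $\mathcal P$. Let $Q_0,Q_1$ be the distributions of one epoch's data when its law is drawn from these priors. Let $\mathcal K$ be a finite set of degree lists. Suppose that $\mathbb E_\Pi[m_{D_1}\otimes\cdots\otimes m_{D_q}]$ is the same under both priors for every degree list $(D_1,\dots,D_q)$ that dominates no member of $\mathcal K$. Then*

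$$
1-\operatorname{aff}(Q_0,Q_1)\le C\sum_{\mathbf k\in\mathcal K}\ \prod_{a}\big(ns^{k_a}\big).
$$

**Theorem 1 (Skill threshold and fixed-law delay).** *Let $\mu$ be a geometry with cubature degree $k$.*

*(a) **(Achievability.)** If $ns^k\to\infty$, some test based on one epoch has error tending to zero under $\mu$ and uniformly over $\mathcal C_K$.*

*(b) **(Impossibility.)** If $\lambda b^4<1$ and $ns^k\to0$, there is $\nu\in\mathcal C_K$ such that the one-epoch distributions under $\mu$ and $\nu$ are at total variation distance $o(1)$. If also $s\ge n^{-1/2}$, then*

$$
h^{\rm fix}_\alpha(\mu)\asymp\frac{\log(1/\alpha)}{ns^k}.
$$

For $\lambda b^4<1$ and $n^{-1/2}\ll s\ll n^{-1/k}$, a single epoch therefore measures the agent's contribution accurately and says asymptotically nothing about the mechanism.

### 4.3 The minimax delay under drift

PRP allow the structure to change over time. Drift makes identification harder, because a varying block model can imitate, on average, moments that no single block model can match. Define

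$$
\psi_K(\gamma)=\sum_{j=1}^K\big(2j\min\{\gamma,\tfrac12\}-1\big)_+ .
$$

**Theorem 2 (Minimax delay).** *Let $d=1$, $b>1$ and $s=n^{-\gamma}$, with $0<\gamma\le\infty$ fixed. The value $\gamma=\infty$ means $s=0$.*

*(a) **(Upper bound.)** For every $\lambda>0$ and $\Delta>0$,*

$$
h^{\rm drift}_\alpha(\Delta)\le Cn^{\psi_K(\gamma)}\log(1/\alpha).
$$

*If $\gamma<1/(2K)$, one epoch gives errors tending uniformly to zero.*

*(b) **(Lower bound.)** If $\lambda<1$ and $\gamma>1/(2K)$, there is $\Delta_0>0$, depending only on $K,b,\lambda,\gamma$, such that for $0<\Delta\le\Delta_0$,*

$$
h^{\rm drift}_\alpha(\Delta)\ge c\,n^{\psi_K(\gamma)}\log(1/\alpha).
$$

For $\gamma\le1/2$ the rate is $\prod_{j\le K}\max\{1,1/(ns^{2j})\}$. Its largest factor is the fixed-law delay, and the other factors are the cost of drift. The exponent saturates at $\psi_K(1/2)=\binom K2$. This happens at $ns^2=1$, the scale at which Proposition 1 stops detecting the agent.

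**Remark 1 (The hard models are not degenerate).** The proof can place both priors arbitrarily close to any law in $\mathcal P$ with exactly $K$ atoms, provided the atoms have absolute value less than $\min\{b,\lambda^{-1/4}\}$. In particular, for $b^2\ge3$ and $\lambda\le1/9$ it applies near $K$ equally spaced blocks of equal size.

### 4.4 Above the Kesten–Stigum threshold

**Theorem 3 (No forecast is needed).** *Let $\lambda>1$, and fix $d$ and $\Delta>0$. With $\ell=\lceil2R\log n/\log\lambda\rceil$, declare geometry when $\widehat V^{\rm path}_\ell>\Delta^{2R}/2$. This test uses one epoch, and its errors tend to zero uniformly over $\mathcal C_K$ and $\mathcal G_\Delta$.*

**Remark 2 (A single switch).** Let one epoch be the whole period since a switch, so that no position is ever redrawn. Suppose $n\rho_n\kappa_n^2\to0$ and $ns^k\to0$. By Theorems 1 and 3, $\lambda/(n\rho_n\kappa_n^2)$ snapshots are useless when $\lambda<b^{-4}$ and sufficient when $\lambda>1$. This delay is of order $n$ times PRP's bound for given arrays.

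## 5 Examples

Table 1 evaluates the cubature degree for standard geometries. For spheres we take $b=\sqrt d$, so every law in $\mathcal P$ lives on the sphere of that radius and Theorem 1(b) applies for $\lambda<1/d^2$.

**Table 1.** Skill needed to identify a geometry from one epoch.

| Geometry | Blocks | Best imitation | Threshold $n^{-1/k}$ |
|---|---|---|---|
| Any law on an interval | $K\ge2$ | Gauss quadrature | $n^{-1/(2K)}$ |
| Uniform on a circle | $K\ge3$ | Regular $K$-gon | $n^{-1/K}$ |
| Uniform on $S^2$ | $6$ | Octahedron | $n^{-1/4}$ |
| Uniform on $S^2$ | $12$ | Icosahedron | $n^{-1/6}$ |
| Uniform on $S^7$ | $240$ | $E_8$ roots | $n^{-1/8}$ |

For the first row, the $K$-point Gauss rule has positive weights, has its nodes in the convex hull of the support, and matches $2K-1$ moments (Szegő, 1975). On the circle, the regular $K$-gon matches all moments of order below $K$. The degree-$K$ polynomial $\prod_a(2-c_a^\top x)$ separates the uniform law from any law with atoms $c_a$.

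The last three configurations match all moments up to orders 3, 5 and 7 (Delsarte et al., 1977). Polynomials of degree at most 2, 3 and 4 on the respective spheres form spaces of dimension 9, 16 and 450. Each dimension exceeds $K$. So some nonzero polynomial of that degree vanishes at any $K$ given atoms, and its square separates the two laws.

Table 2 compares the two delays for three blocks on a line. Without a forecast, the drifting delay stays at $n^3$ for three blocks and is $n^{10}$ for five.

**Table 2.** Exponent of $n$ in the delay for $K=3$, $d=1$ and $s=n^{-\gamma}$, under the conditions of Theorems 1(b) and 2(b).

| Range of $\gamma$ | Fixed law | Drifting law |
|---|---|---|
| $1/6<\gamma\le1/4$ | $6\gamma-1$ | $6\gamma-1$ |
| $1/4<\gamma\le1/2$ | $6\gamma-1$ | $10\gamma-2$ |

## 6 Discussion and limitations

A forecast can be exact, and its weight well estimated, long before the data distinguish communities from geometry. Under the conditions above, the gap is the difference between $ns^2$ and $ns^k$. Since the lower bounds cover every test, no change of filter, discount or agent-fitting rule removes it.

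The results do not contradict PRP's theorems, which condition on the arrays. Their assumption that fitted agents are consistent does not hold in our lower-bound regime. Our forecast is exogenous and follows the specific channel (2). The multi-epoch bounds redraw the positions between epochs, although Remark 2 does not.

Three gaps remain. Theorem 1(b) does not cover $b^{-4}\le\lambda\le1$. In Theorem 2, $\Delta_0$ depends on $\lambda$, so we have not located the transition at $\lambda=1$ for a single fixed $\Delta$. The exact drifting exponent for $d\ge2$ is also open.

The upper bounds use isotropic positions and known scale parameters. The lower bounds persist when these restrictions are dropped. We make no running-time claim for the test in Theorem 3.

## References

- Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.
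- Banerjee, D. (2018). Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.* 23.
- Bickel, P., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39.
- Conca, A. (1998). Straightening law and powers of determinantal ideals of Hankel matrices. *Adv. Math.* 138.
- Dacunha-Castelle, D. and Gassiat, E. (1997). The estimation of the order of a mixture model. *Bernoulli* 3.
- Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.
- Delsarte, P., Goethals, J. and Seidel, J. (1977). Spherical codes and designs. *Geom. Dedicata* 6.
- Dharmawan, S. H. and Chin, P. (2026). Bounded-order non-identifiability in latent structure block models: the fiber in closed form. arXiv:2611.23547.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.
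- Hoff, P., Raftery, A. and Handcock, M. (2002). Latent space approaches to social network analysis. *J. Amer. Statist. Assoc.* 97.
- Holland, P., Laskey, K. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.
- Hopkins, S. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.
- Kanade, V., Mossel, E. and Schramm, T. (2016). Global and local information in clustering labeled block models. *IEEE Trans. Inform. Theory* 62.
- Lindsay, B. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* 17.
- Lovász, L. and Sós, V. (2008). Generalized quasirandom graphs. *J. Combin. Theory Ser. B* 98.
- Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.
- Mossel, E., Neeman, J. and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.
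- Papamichalis, M. and Ruane, R. (2026). Minimax synthesis of network mechanisms. arXiv:2606.15836.
- Papamichalis, M., Ruane, R. and Papamichalis, T. (2026). Bayesian predictive synthesis for dynamic networks: forecasting and identifying structural mechanisms. arXiv:2606.26136.
- Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.
- Rush, C., Skerman, F., Wein, A. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.
- Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

# Supplementary Material

Section S1 proves Lemma 1. Section S2 constructs the priors for Theorem 2. Section S3 bounds the variances of the statistics, and Section S4 proves the main results. We write $\rho=\rho_n$ and $\kappa=\kappa_n$. The constant $C$ may change from line to line.

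## S1 The information in one epoch

**Proof of Lemma 1.** Let $H$ be uniform on $\{0,1\}$, and generate one epoch from $Q_H$.

*Step 1: comparison with an erasure experiment.* Call each triple $(t,i,j)$ with $i<j$ an *edge*, and each pair $(i,r)$ a *mark* at node $i$. Given the positions, draw independent signs with means

$$
\mathbb E[\xi_{t,ij}\mid x]=x_i^\top x_j/b^2,\qquad \mathbb E[\xi_{ir}\mid x]=x_{ir}/b .
$$

Now draw $A_{t,ij}$ with success probability $\rho(1+\kappa b^2\xi_{t,ij})$, and draw $z_{ir}$ with mean $b\sqrt s\,\xi_{ir}$. This reproduces (1) and (2). Each observation is thus the output of its own binary channel, applied to its own sign.

Consider a channel with success probabilities $p_+$ and $p_-$, and let

$$
\eta\ge\frac{(p_+-p_-)^2}{4\min_\pm p_\pm(1-p_\pm)} .
$$

With $\mathsf h$ the binary entropy, the function $a\mapsto\eta\,\mathsf h(a)-\mathsf h(p_-+a(p_+-p_-))$ has second derivative at most $-4\eta+4\eta=0$. Jensen's inequality then gives $I(H;O)\le\eta I(H;\xi)$ for any Markov chain $H\to\xi\to O$ ending in this channel.

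Apply this conditionally on all the other observations $O'$:

$$
I(H;O,O')\le I(H;O')+\eta I(H;\xi\mid O').
$$

The right side is the information obtained when $O$ is replaced by a variable that reveals $\xi$ with probability $\eta$ and is blank otherwise. Make this replacement for each observation in turn.

Fix $\lambda'\in(\lambda b^4,1)$. For large $n$ we may take $\eta=\lambda'/(nL)$ for edges and $\eta=2b^2s$ for marks. Let $G$ be the random set of revealed edges and marks, which is independent of $H$ and of the signs. We have shown that

$$
I(H;\text{data})\le I(H;\xi_G\mid G). \tag{S1}
$$

*Step 2: when the revealed signs are uninformative.* For a set $F$ of edges and marks, let $D_i$ count the edges and marks of $F$ at node $i$. Given $G$, the law of $\xi_G$ is determined by the expectations $\mathbb E\prod_{f\in F}\xi_f$ for $F\subseteq G$.

The positions are independent given $\mu$. So each such expectation is a linear function of $\mathbb E_{\Pi_H}\bigotimes_{i:D_i>0}m_{D_i}(\mu)$. It vanishes if some $D_i=1$, since the laws are centered. Call $F$ *leafless* if no $D_i$ equals 1.

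Let $\mathcal B(\mathbf k)$ be the event that $G$ contains a leafless set whose list of nonzero degrees dominates $\mathbf k$. Outside $\bigcup_{\mathbf k\in\mathcal K}\mathcal B(\mathbf k)$, the law of $\xi_G$ given $G$ does not depend on $H$. By (S1),

$$
I(H;\text{data})\le\log2\sum_{\mathbf k\in\mathcal K}\mathbb P\{\mathcal B(\mathbf k)\}. \tag{S2}
$$

*Step 3: counting.* Fix $\mathbf k=(k_1,\dots,k_p)$ and put $k_+=\sum_ak_a$. On $\mathcal B(\mathbf k)$, choose a leafless $F\subseteq G$ and distinct nodes $i_1,\dots,i_p$ with $D_{i_a}\ge k_a$. At each $i_a$ select $k_a$ incidences of $F$, each an edge-end or a mark.

We grow a witness inside $F$, starting from these $p$ nodes. Process the selected incidences in order, skipping any that the witness already contains. If the incidence is a mark, add it. If it is an edge, walk along it, adding the edges traversed. At each node reached, proceed as follows.

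- If the node is already in the witness, stop.
- Otherwise add the node. If it has a mark in $F$, add one such mark and stop.
- If it has no mark in $F$, continue along another edge of $F$. One exists because $F$ is leafless, and it is unused because the node is new.

Each step is of one of two types. A *closed* step adds one more edge than it adds nodes, and covers at most two selected incidences. A *marked* step adds equally many edges and nodes, together with one mark, and covers exactly one selected incidence. With $N_1$ closed steps and $N_2$ marked steps,

$$
N_1+N_2\le k_+\le2N_1+N_2 .
$$

Now count the possible witnesses with $l$ edges. There are at most $n^{p+l-N_1}$ choices of nodes, $L^l$ choices of snapshots, and $d^{N_2}$ choices of marks. The order of the steps, their starting nodes, their lengths and their old endpoints account for at most $C(l+1)^{2k_+}$ further choices.

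The edges and marks of a witness are distinct, so it lies in $G$ with probability $\{\lambda'/(nL)\}^l(2b^2s)^{N_2}$. Since $n^{-1}\le s^2$, we have $n^{-N_1}s^{N_2}\le s^{k_+}$. Therefore

$$
\mathbb P\{\mathcal B(\mathbf k)\}\le Cn^ps^{k_+}\sum_{l\ge0}(l+1)^{2k_+}\lambda'^{\,l}\le C\prod_a\big(ns^{k_a}\big).
$$

*Step 4: affinity.* Put $\bar Q=(Q_0+Q_1)/2$ and $u=(Q_0-Q_1)/(Q_0+Q_1)$. Then

$$
1-\operatorname{aff}(Q_0,Q_1)=\sum\bar Q\big(1-\sqrt{1-u^2}\big)\le\sum\bar Qu^2\le2I(H;\text{data}).
$$

The last step is Pinsker's inequality applied to the posterior of $H$. Combining this with (S2) and Step 3 proves the lemma. ∎

## S2 Drifting block models that imitate geometry

In this section $d=1$. Let $\mathcal A_K$ be the set of all centered laws on $\mathbb R$ supported on at most $K$ points. We treat $m_2,m_3,\dots$ as variables.

The map from $K$ weights and $K$ atoms to $(m_0,\dots,m_{2K-1})$ has as its Jacobian, up to sign, a confluent Vandermonde determinant times the product of the weights. It is therefore a local diffeomorphism where the atoms are distinct and the weights positive. In particular, $(m_2,\dots,m_{2K-1})$ fills an open set as the law ranges over $\mathcal A_K$.

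**Lemma S1 (Equations of block models).** *Let $K\ge1$, and let $\Phi(m_2,m_3,\dots)$ be a nonzero polynomial that vanishes on $\mathcal A_K$. Then some monomial of $\Phi$ is divisible by a product $m_{k_1}\cdots m_{k_K}$ with $k_j\ge2j$ for every $j$.*

**Proof.** If $K=1$, then $\Phi(0)=0$. Every monomial of $\Phi$ then contains some $m_k$ with $k\ge2$.

Let $K\ge2$, and let $m_k$ be the variable of highest index in $\Phi$. By the open-set property, $k\ge2K$. Take $\nu\in\mathcal A_{K-1}$ and $c>0$. For large $u$, center the law

$$
(1-cu^{-k})\,\nu+cu^{-k}\,\delta_u
$$

to obtain a member of $\mathcal A_K$. Its mean before centering is $cu^{1-k}$, which tends to zero as $u\to\infty$. So its central moments of order below $k$ tend to those of $\nu$, and its $k$th tends to $m_k(\nu)+c$. Thus

$$
\Phi\big(m_2(\nu),\dots,m_{k-1}(\nu),\,m_k(\nu)+c\big)=0\qquad\text{for all }c>0 .
$$

It follows that the leading coefficient of $\Phi$, viewed as a polynomial in $m_k$, vanishes on $\mathcal A_{K-1}$. This coefficient is a nonzero polynomial. By induction it has a monomial divisible by $m_{k_1}\cdots m_{k_{K-1}}$ with $k_j\ge2j$. Multiplying by the leading power of $m_k$ gives the required monomial of $\Phi$. ∎

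Fix $1/(2K)<\gamma\le1/2$ and write $\psi=\psi_K(\gamma)>0$. Give $m_j$ the *weight* $(\gamma j-1)_+$, and add weights over the factors of a monomial. The weight of $m_j$ is nondecreasing in $j$. By Lemma S1, every nonzero polynomial vanishing on $\mathcal A_K$ therefore has a monomial of weight at least $\psi$.

**Lemma S2 (Matching priors).** *Let $b'>1$. There are finitely supported priors $\Pi_0,\Pi_1$ on laws on $[-b',b']$ with mean zero and variance one, with the following properties. Every law charged by $\Pi_0$ has $K$ atoms. Every law charged by $\Pi_1$ has a density. Every monomial of weight less than $\psi$ has the same mean under both priors.*

**Proof.** Choose a law $\nu_*$ with mean zero, variance one and exactly $K$ atoms, all in $(-b',b')$. One is obtained by splitting the atoms $\pm1$ slightly and standardizing.

The centered $K$-atom laws near $\nu_*$ are parametrized by $(m_2,\dots,m_{2K-1})$ in a small open box $U$. Take $U$ so small that these laws, rescaled to variance one, still have their atoms in $(-b',b')$. A polynomial in the moments that vanishes on these laws vanishes on all of $\mathcal A_K$, because central moments are polynomials in the weights and atoms.

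On $U$ the higher moments are rational functions of the coordinates. Indeed, the moments satisfy a linear recurrence of order $K$. Its coefficients solve a linear system whose matrix $(m_{i+j})_{0\le i,j<K}$ is positive definite.

*Fixing the low moments.* Let $k_0=\lfloor1/\gamma\rfloor$, so that $2\le k_0\le2K-1$. The variables of weight zero are $y=(m_2,\dots,m_{k_0})$. Write a point of $U$ as $(y,y')$, where $y'$ may be empty.

Let $\mathcal M$ be the set of monomials in the variables $m_j$, $j>k_0$, of weight less than $\psi$. It is finite and contains 1. Put its members over a common denominator that does not vanish on $U$, and expand the numerators in monomials of $y'$. This gives a coefficient matrix $\Gamma(y)$ with polynomial entries and one row for each $M\in\mathcal M$.

Suppose the rows were dependent over the field $\mathbb R(y)$. Then $\sum_Mc_M(y)M$ would vanish on $U$ for some polynomials $c_M$, not all zero. This sum is a nonzero polynomial in the moments, and all its monomials have weight less than $\psi$. That contradicts Lemma S1.

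Hence some minor of $\Gamma(y)$ of order $N=|\mathcal M|$ is a nonzero polynomial. Fix a value of $y$ in the box at which it does not vanish. The functions $M(y,\cdot)$ are then linearly independent. So there are $K$-atom laws $\nu_1,\dots,\nu_N$, all with low moments $y$, for which the matrix $(M(\nu_a))_{M,a}$ is invertible.

*Smoothing.* Convolution with the uniform law on $[-\varepsilon,\varepsilon]$ preserves total mass and mean. It acts on the first $2K-1$ moments by a triangular map that tends to the identity as $\varepsilon\to0$. For small $\varepsilon$ we can therefore find a $K$-atom law near $\nu_a$ whose convolution $\mu_a^\varepsilon$ has the same first $2K-1$ moments as $\nu_a$. The law $\mu_a^\varepsilon$ has a density, and all its moments tend to those of $\nu_a$.

Solve the linear system

$$
\sum_{a=1}^Nw_aM(\nu_a)=\frac1N\sum_{a=1}^NM(\mu_a^\varepsilon),\qquad M\in\mathcal M .
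$$

The equation for $M=1$ gives $\sum_aw_a=1$. As $\varepsilon\to0$ each $w_a$ tends to $1/N$, so all are positive for small $\varepsilon$.

Let $\Pi_0$ give mass $w_a$ to $\nu_a$, and let $\Pi_1$ be uniform on the $\mu_a^\varepsilon$. A monomial of weight less than $\psi$ is a member of $\mathcal M$ times a monomial in $y$, and $y$ takes one common value on both supports. Its two means therefore agree.

Finally, rescale all the laws by their common standard deviation. This multiplies each monomial by a constant. For small $\varepsilon$, the rescaled supports lie in $[-b',b']$. ∎

## S3 Variances of the statistics

From (1) and Assumption 1,

$$
\mathbb E[Y_{ij}^2\mid x]\le b^4+\frac{1+\kappa b^2}{L\rho\kappa^2}=:\frac n{\lambda_n},\qquad\lambda_n\to\lambda .
$$

Expanding the differences writes each of our statistics as a signed sum of a bounded number of averages $\operatorname{avg}f_\phi$. In each average, $\phi$ is an injection of a simple graph $F$ into the nodes. The term $f_\phi$ is the product of the $Y$'s along the edges, possibly with forecast factors. By the triangle inequality for standard deviations, it suffices to treat one such average.

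Two injections $\phi,\phi'$ determine a *pattern*, namely the partial bijection between the vertices of $F$ that they send to the same nodes. The *overlap graph* consists of the shared nodes and shared edges. Let it have $v$ vertices and $e$ edges.

For independent uniform injections, a given pattern has probability at most $2n^{-v}$ when $F$ has $O(\log n)$ vertices. Terms with disjoint images are independent. For the other terms, the covariance is at most $\mathbb Ef_\phi f_{\phi'}$. Hence

$$
\operatorname{Var}(\operatorname{avg}f_\phi)\le2\sum_{\text{nonempty patterns}}n^{-v}\,\big|\mathbb Ef_\phi f_{\phi'}\big| . \tag{S3}
$$

**Lemma S3 (Variances).** *The following bounds hold uniformly over $\mathcal P$.*

*(a) If $ns\ge1$ and $q\ge1$ is fixed, then $\operatorname{Var}\widehat m(r_1,\dots,r_q)\le C/(ns^q)$.*

*(b) If $d=1$ and $s=n^{-\gamma}$ with $\gamma\le1/2$, then $\operatorname{Var}\widehat V^{\rm star}\le Cn^{\psi_K(\gamma)}$. This variance is $o(1)$ if $\gamma<1/(2K)$.*

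*(c) $\operatorname{Var}\widehat V^{\rm path}_3\le Cn^{\binom K2}$.*

*(d) If $\lambda>1$ and $\ell$ is as in Theorem 3, then $\operatorname{Var}\widehat V^{\rm path}_\ell=o(1)$.*

**Proof.** *Stars.* In (a) and (b), $F$ is a union of disjoint stars. Let root $a$ have $k_a$ leaves. Each leaf carries a forecast and a factor $s^{-1/2}$.

A leaf that is not shared integrates to a coordinate of its root's position, which is bounded. Each shared edge contributes at most $n/\lambda_n$, and all other edge factors are bounded. Up to a constant, the term of a pattern in (S3) is thus a product over the components of the overlap graph.

A component with $e_0\ge1$ edges is a substar at some root $a$ of the first copy. It has $e_0+1$ vertices and contains $e_0$ leaves of each copy. Its factor is

$$
n^{-(e_0+1)}\,n^{e_0}\,s^{-e_0}\le(ns^{k_a})^{-1}.
$$

Distinct components of this kind have distinct roots. An isolated shared vertex has factor at most $(ns)^{-1}\le1$. Therefore

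$$
\operatorname{Var}(\operatorname{avg}f_\phi)\le C\max_{S\ne\emptyset}\prod_{a\in S}(ns^{k_a})^{-1},
$$

where $S$ ranges over sets of roots. This proves (a).

In (b), a set of $p$ roots meets $K+(K-1)+\dots+(K-p+1)$ pairs, and each pair has two leaves. The product is therefore at most $n$ raised to the power $\sum_{j=K-p+1}^K(2j\gamma-1)$. This exponent is at most $\psi_K(\gamma)$, and it is negative if $\gamma<1/(2K)$.

*Short paths.* In (c) and (d), $F$ consists of the $K+1$ roots and $R$ paths of length $\ell$. The path of the pair $\{a,a'\}$ has both ends in $\{a,a'\}$, and its ends may coincide.

For $\ell=3$ there are boundedly many patterns, and each contributes at most $Cn^{e-v}$. On any one path, the number of shared edges minus the number of shared interior vertices is at most 1. It equals 1 only if the whole path is shared, and then its pair includes a shared root. If exactly $u$ roots are unshared, it follows that

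$$
e-v\le R-\binom u2-(K+1-u)\le R-K=\binom K2 ,
$$

because $u-\binom u2\le1$. This proves (c).

*Long paths.* Suppose the overlap graph has $p\ge1$ components. Cut it at the vertices that are roots in either copy. There are boundedly many such vertices, each of bounded degree, so this leaves at most $p+C$ pieces.

Each piece is a single vertex or a path, possibly closed, whose interior vertices have degree two in both copies. Such a path is determined by its length and by its first oriented edge in each copy. Hence there are at most $(C\ell)^{3p+C}$ patterns with $p$ components.

Condition on the positions of the roots and of the shared vertices. In each copy, the unshared edges form stretches between these vertices. A path has at most one more stretch than it has overlap components in its interior, so each copy has at most $R+p$ stretches. Since the covariance is $I_d$, a stretch integrates to the inner product of the positions at its ends. Consequently

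$$
|\mathbb Ef_\phi f_{\phi'}|\le(n/\lambda_n)^e\,b^{4(R+p)} .
$$

Write $e-v=\beta-p$, where $\beta\le R$ is the cycle rank of the overlap graph. If $\beta>0$, the overlap contains a whole path, so $e\ge\ell$. For large $n$ we have $\lambda_n\ge\sqrt\lambda>1$, and then $\lambda_n^{-e}\le n^{-R}$. Whether or not $\beta$ is positive, we obtain $n^{e-v}\lambda_n^{-e}\le n^{-p}$. By (S3), the variance is at most

$$
2\sum_{p\ge1}(C\ell)^{3p+C}\,b^{4(R+p)}\,n^{-p}=O\big(n^{-1}\log^Cn\big).
$$

This proves (d). ∎

## S4 Proofs of the main results

We use three standard reductions.

**From variance to delay.** Suppose a batch of $h_0$ epochs gives a test with errors at most $1/4$. By Hoeffding's inequality, a majority vote over $O(\log(1/\alpha))$ disjoint batches has errors at most $\alpha$.

**From affinity to delay.** Suppose $\operatorname{aff}(Q_0,Q_1)\ge1-\epsilon_n$ with $\epsilon_n\to0$. Draw the law of each epoch independently from the relevant prior. A test with errors at most $\alpha$ after $h$ epochs forces

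$$
(1-2\alpha)^2\le\mathrm{TV}\big(Q_0^{\otimes h},Q_1^{\otimes h}\big)^2\le1-(1-\epsilon_n)^{2h}.
$$

For $\alpha\le1/4$, this gives

$$
h\ge c\log(1/\alpha)/\epsilon_n . \tag{S4}
$$

**Degrading the forecast.** Independent sign flips turn a forecast of skill $s$ into one of any smaller skill. A lower bound at one skill therefore holds at all smaller skills.

**Proof of Proposition 1.** The mean of $Y_{ij}z_i^\top z_j$ is $s\,\mathbb E(x_i^\top x_j)^2=sd$. In (S3), a pattern with a shared edge contributes $O(n^{-2}\cdot n)$, and a pattern with one shared vertex contributes $O(n^{-1})$. This gives the variance bound.

For $d=1$, Bayes' rule gives

$$
\mathbb E[x_i\mid z_i]=\frac{\mathbb E_{x\sim\mu}[x(1+\sqrt s\,z_ix)]}{\mathbb E_{x\sim\mu}[1+\sqrt s\,z_ix]}=\sqrt s\,z_i .
$$

Equation (7) follows from independence across nodes and epochs. ∎

**Proof of Theorem 1.** The set $\mathcal C_K$ is compact. So there is $\varepsilon>0$ such that every $\nu\in\mathcal C_K$ differs from $\mu$ by at least $\varepsilon$ in some moment of order at most $k$.

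Average the statistics (3) of order at most $k$ over $h_0$ epochs. Declare geometry if all of them are at distance less than $\varepsilon/2$ from their values under $\mu$. By Lemma S3(a) and Chebyshev's inequality, both errors are at most $C/(h_0ns^k)$. Taking $h_0=1$ proves (a). Taking $h_0=\lceil4C/(ns^k)\rceil$ and voting proves the upper bound in (b).

For the lower bound, the definition of $k$ provides $\nu\in\mathcal C_K$ with the same moments as $\mu$ up to order $k-1$. Apply Lemma 1 with point masses at $\nu$ and $\mu$, and with $\mathcal K=\{(k)\}$. For $s\ge n^{-1/2}$ this gives $1-\operatorname{aff}\le Cns^k$, and (S4) gives the delay bound.

For the total variation statement, use the skill $\max\{s,n^{-1/2}\}$ and degrade the forecast. The bound of Lemma 1 still tends to zero, because $k\ge3$. ∎

**Proof of Theorem 2.** For (a), use $\widehat V^{\rm star}$ if $\gamma\le1/2$, and $\widehat V^{\rm path}_3$ otherwise. Average the statistic over $h_0$ epochs and compare the result with $\Delta^{2R}/2$. By (4), its mean is zero for every community sequence and at least $\Delta^{2R}$ for every geometry sequence.

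By Lemma S3(b) and (c), both errors are at most $Cn^{\psi_K(\gamma)}/h_0$. Choosing $h_0$ of order $n^{\psi_K(\gamma)}$ and voting gives the bound. If $\gamma<1/(2K)$, the variance already tends to zero with $h_0=1$.

For (b), degrading the forecast lets us assume $\gamma\le1/2$. Choose $b'\in(1,b]$ with $\lambda b'^4<1$, and take the priors of Lemma S2. The finitely many laws charged by $\Pi_1$ have no atoms, so they all lie in $\mathcal G_{\Delta_0}$ for some $\Delta_0>0$.

Write $\psi=\psi_K(\gamma)$, and give a degree list the weight of the corresponding monomial. Let $\mathcal K$ consist of the lists that have

- weight at least $\psi$;
- all entries in $\big(1/\gamma,\ \lceil(\psi+1)/\gamma\rceil\big]$;
- length at most $\lceil\psi/w_*\rceil$, where $w_*=\gamma(\lfloor1/\gamma\rfloor+1)-1>0$ is the least positive weight of an entry.

This set is finite. Every degree list of weight at least $\psi$ dominates a member of it. To see this, discard the entries of weight zero, truncate the large entries, and keep at most $\lceil\psi/w_*\rceil$ of those remaining.

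A list that dominates no member of $\mathcal K$ thus has weight less than $\psi$, and Lemma S2 matches the corresponding monomial. For each $\mathbf k\in\mathcal K$,

$$
\prod_a\big(ns^{k_a}\big)=n^{-\sum_a(\gamma k_a-1)}\le n^{-\psi}.
$$

Lemma 1, applied with radius $b'$, gives $1-\operatorname{aff}(Q_0,Q_1)\le Cn^{-\psi}$. For $\Delta\le\Delta_0$, the two priors generate sequences in $\mathcal C_K$ and $\mathcal G_\Delta$ respectively. Inequality (S4) completes the proof. ∎

**Proof of Theorem 3.** The statistic $\widehat V^{\rm path}_\ell$ is unbiased for $V$. The claim follows from (4), Lemma S3(d) and Chebyshev's inequality. ∎
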